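\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Shared Training and the Harmonic Decay of Knowledge Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent geometric account of AI debate traces its value to the principal angles between two models' representation subspaces, and identifies a shared training corpus with a shared subspace. We ask how much divergence survives when two independently initialized models are trained on the same corpus. For $k$-dimensional subspaces of $\R^d$ trained by gradient steps on the constitutional score, we prove that the expected sum of squared sines of the principal angles is $(1/k+1/(d-k)+\kappa_k)^{-1}$, up to an absolute additive constant. Here $\kappa_k$ is the curvature, with respect to model size, of a single model's cumulative log-score. The law holds for every corpus, every sequence of step strengths and every training length. It implies that no corpus homogenizes most model sizes near $k$ in $o(k^2)$ steps of bounded strength. While divergence is large, a companion formula gives the disagreement on each individual constitution, which bounds the value of debate with contributions of bounded size. The proof rests on an estimate for Gaussian random projections that needs no stable-rank or condition-number assumption.
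\end{abstract}

\section{Introduction}

Debate \citep{irving} supervises a model by setting a second model against it, whereas reinforcement learning from AI feedback (RLAIF) \citep{bai} lets a model criticize itself. \citet{young} compares the two by representing each model as a subspace and the constitution as a direction. Debate can then help only if the subspaces differ, and their principal angles $\theta_1,\dots,\theta_k$ describe the difference.

That analysis takes the subspaces as given. It treats models with a common corpus as having a common subspace, and suggests that convergent training shrinks the angles until debate has nothing to offer. But two training runs start from different places. How much of their divergence does a common corpus remove, and can one tell without comparing the models?

We answer both questions for gradient training of the constitutional score. Let $L_k$ be the expected cumulative log-score that one model of size $k$ earns during training. Then two such models satisfy
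\[
\E\sum_{i=1}^k\sin^2\theta_i=\Bigl(\frac1k+\frac1{d-k}+2L_k-L_{k-1}-L_{k+1}\Bigr)^{-1}+O(1),
\]
with an absolute constant in the error and no assumption on the corpus. The divergence between two models can thus be read from the learning curves of single models at three adjacent sizes.

We prove this law in Theorem~\ref{thm:main}, together with a version for each individual constitution. We deduce that every corpus leaves divergence at least of order $k^2/t$ at most model sizes after $t$ bounded steps, for $k\le t\ll k^2$ (Proposition~\ref{prop:barrier}). For an unstructured corpus we find the exact asymptotics (Proposition~\ref{prop:iso}). We then return to debate. Averaged over constitutions, Young's private information value is unaffected by shared training (Proposition~\ref{prop:ideal}). The part of it that can be reached without large cancellations is controlled by our law (Proposition~\ref{prop:bounded}).

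The main difficulty is that long training makes the relevant random matrices extremely ill-conditioned. The approximation of expected random projections by \citet{dllm} assumes a large stable rank, which confines it to divergence of order $k$. For Gaussian projections we remove that assumption and also sharpen the error (Remark~\ref{rem:compare}).

\section{Geometric Framework}

\subsection{Setup and Notation}

Following \citet{young}, a \emph{model of size $k$} is a $k$-dimensional subspace $V\subseteq\R^d$. A \emph{constitution} is a unit vector $w$, and the model's score is $K_V^*(w)=\|\Pi_Vw\|$, where $\Pi_V$ is the orthogonal projection. Throughout, $1\le k\le d-1$.

\begin{definition}[Divergence and Disagreement]
For random models $V_A,V_B$ of size $k$ with principal angles $\theta_i$, the divergence and the disagreement on $w$ are
\[
D_k=\E\sum_{i=1}^k\sin^2\theta_i,\qquad
D_k(w)=\tfrac12\,\E\|\Pi_{V_A}w-\Pi_{V_B}w\|^2 .
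\]
\end{definition}

Since $\sum_i\sin^2\theta_i=\frac12\|\Pi_{V_A}-\Pi_{V_B}\|_F^2$, summing $D_k(w)$ over an orthonormal basis gives $D_k$. For matrices, $\|\cdot\|$ is the operator norm and $\dagger$ denotes the pseudoinverse. Constants written $C$ or hidden in $O(\cdot)$ are absolute.

\subsection{Shared Training as Optimization}

\begin{definition}[Training]
A training step on a unit vector $w$ with strength $\beta\ge0$ replaces $V$ by $\exp(\frac\beta2ww^\top)V$. A corpus is any sequence $(w_1,\beta_1),\dots,(w_t,\beta_t)$. Its total strength is $H=\sum_s\beta_s$.
\end{definition}

A step fixes $V\cap w^\perp$ and turns the direction $\Pi_Vw$ toward $w$. This is the direction of steepest ascent of the score, and the step multiplies the odds $(K^*)^2/(1-(K^*)^2)$ by $e^\beta$. It is the subspace form of the rule of \citet{oja}.

We fix the corpus. Models $A$ and $B$ start from independent uniformly random subspaces and are both trained on it. From now on $D_k$ and $D_k(w)$ refer to the trained pair, and expectations are over the initialization.

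\begin{definition}[Scaling Curves]
Let $V^{(s)}$ be a uniformly initialized model of size $j$ after $s$ steps. Its final mean squared score and its cumulative log-score are
\[
F_j(w)=\E\,K^*_{V^{(t)}}(w)^2,\qquad
L_j=\sum_{s=1}^t\E\log\Bigl(1+(e^{\beta_s}-1)K^*_{V^{(s-1)}}(w_s)^2\Bigr).
\]
In particular $L_0=0$ and $L_d=H$. We set
\[
\kappa_k=2L_k-L_{k-1}-L_{k+1},\qquad \Gamma_k=\frac1k+\frac1{d-k}+\kappa_k .
\]
\end{definition}

\subsection{Decomposition via Singular Directions}

The whole corpus acts by an invertible matrix $N$, the product of its steps. Let $x_1,\dots,x_d>0$ be the eigenvalues of $cNN^\top$, and put
\begin{equation}\label{eq:weights}
f_a=\frac{x_a}{1+x_a},\qquad v_a=f_a(1-f_a),\qquad n=\sum_a v_a .
\end{equation}
We choose the unique $c>0$ for which $\sum_af_a=k$. Then $n\le\min(k,d-k)$.

A uniform subspace is the column span of a standard Gaussian matrix. So, in an eigenbasis of $NN^\top$, a trained model of size $j$ is the column span of the matrix with rows $\sqrt{x_a}\,g_a^\top$, where $g_1,\dots,g_d\in\R^j$ are independent standard Gaussian vectors. With one further such vector $g$, define
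\begin{equation}\label{eq:system}
S=\sum_ax_ag_ag_a^\top,\qquad R=S^{-1},\qquad Y=g^\top Rg,\qquad p_a=\E\,x_ag_a^\top Rg_a .
\end{equation}
We add a superscript $(j)$ when the size matters. Let $\Lambda_j=\E\log\det S^{(j)}$, with $\Lambda_0=0$, and let $\delta_j=\E\log\chi^2_{j+1}-\E\log\chi_j^2$.

\begin{lemma}[Reduction]\label{lem:reduce}
The following hold, with $w^{a}$ the coordinates of $w$ in the eigenbasis.
\begin{enumerate}[label=(\roman*)]
\item $F_j(w)=\sum_a(w^a)^2p_a^{(j)}$ and $D_k(w)=\sum_a(w^a)^2p_a^{(k)}(1-p_a^{(k)})$. Moreover $D_k=\sum_ap_a^{(k)}(1-p_a^{(k)})$ and $|D_{k+1}-D_k|\le1$.
\item $\kappa_k\ge0$, and $2\Lambda_k-\Lambda_{k-1}-\Lambda_{k+1}=\kappa_k+\delta_{d-k}$.
\item $\E\log Y^{(k+1)}-\E\log Y^{(k)}=\kappa_k+\delta_k+\delta_{d-k}$, and $0\le\delta_j-1/j\le1/j^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Changing the sign of a row preserves the law of the matrix, so $\E\Pi_V=\diag(p_a)$. The formulas follow from the independence of $V_A$ and $V_B$. Adding a column increases every $p_a$ and increases their sum by $1$. Since $p(1-p)$ is $1$-Lipschitz on $[0,1]$, the last claim follows.

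(ii) If the columns of $U$ are an orthonormal basis of $V$, then
\[
\det\bigl(U^\top e^{\beta ww^\top}U\bigr)=1+(e^\beta-1)K_V^*(w)^2 .
\]
Volume factors multiply along the training run. Hence
\begin{equation}\label{eq:volume}
L_j=\E\log\det(U^\top N^\top NU)
\end{equation}
for a uniformly random orthonormal frame $U=(u_1,\dots,u_j)$. Thus $L_j-L_{j-1}$ is the expected logarithm of the squared distance from $Nu_j$ to the span of $Nu_1,\dots,Nu_{j-1}$. By exchangeability this is non-increasing in $j$, so $\kappa_k\ge0$. Orthonormalizing the Gaussian initialization gives
\[
\Lambda_j=j\log c+L_j+\sum_{i=1}^j\E\log\chi^2_{d+1-i},
\]
and taking second differences gives the identity.

(iii) The law of $R$ is rotation invariant. So $Y^{(j)}$ is distributed as $R_{jj}$ times an independent $\chi_j^2$ variable. By Cramer's rule, $\E\log Y^{(j)}=\E\log\chi_j^2+\Lambda_{j-1}-\Lambda_j$, and (ii) gives the identity. Finally $\delta_j=\psi(\frac{j+1}2)-\psi(\frac j2)$, where $\psi$ is the digamma function. This is decreasing in $j$ and satisfies $\delta_j+\delta_{j+1}=2/j$. Therefore $1/j\le\delta_j\le2/j-1/(j+1)$.
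\end{proof}

With \eqref{eq:volume} as the definition of $L_j$, all results of this section hold for an arbitrary invertible $N$.

\subsection{Estimates for Gaussian Projections}

We use three standard facts. Here $g,h,G$ are independent with standard Gaussian entries, $M,M'$ are fixed matrices, and $C_p$ depends only on $p\ge1$.
\begin{enumerate}[label=(G\arabic*)]
\item The $L^p$ norms of $g^\top Mg-\tr M$ and $g^\top Mh$ are at most $C_p\|M\|_F$.
\item The $L^p$ norm of $\|MGM'\|$ is at most $C_p(\|M\|\|M'\|_F+\|M\|_F\|M'\|)$.
\item If $G$ is $r\times(r+m)$ with $m\ge4$, then $\Pr\bigl(\|G^\dagger\|\ge s\,e\sqrt{r+m}/(m+1)\bigr)\le s^{-(m+1)}$ for all $s\ge1$.
\end{enumerate}
The first is Gaussian hypercontractivity. For the others see \citet[Propositions 10.1, 10.3 and 10.4]{hmt}.

Definitions \eqref{eq:weights} and \eqref{eq:system} make sense for any positive weights $x$ and any size $j\le d$. Call the pair $(x,j)$ \emph{balanced} if $-1\le j-\sum_af_a\le2$. For a random variable $\xi$, write $\xi=O_*(\varepsilon)$ if for each $p$ there are $C_p$ and $n_p$, depending only on $p$, such that $\|\xi\|_{L^p}\le C_p\varepsilon$ whenever $n\ge n_p$. Such bounds can be multiplied and averaged, by the inequalities of H\"older and Minkowski.

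\begin{lemma}[A Priori Bounds]\label{lem:apriori}
For every balanced pair, $\|R\|=O_*(1/n)$, and each of $\tr R$, $Y$ and $1/Y$ is $O_*(1)$.
\end{lemma}

\begin{proof}
\emph{Splitting the rows.} Assume $n$ is large and sort the weights in decreasing order. Let $b$ be the number of weights that are at least $1/2$. We have $1/x_a\le9v_a$ for $a\le b$, and $f_a\le\frac32v_a$ for $a>b$. In both cases
\begin{equation}\label{eq:cap}
v_a\le\min(2x_a,1)-f_a\le3v_a .
\end{equation}
Put $m=\max(j-b,\lceil n/2\rceil)$ and $\ell=j-m$. Balance gives $j\ge n-1$ and $j-b\le2+\frac32n$. Hence $0\le\ell\le b$ and $n/2\le m\le2n$.

Let $G_1$ have rows $g_a^\top$ for $a\le\ell$, and let $G_2$ have the remaining rows. Put $X=\diag(x_a)_{a\le\ell}$ and $W=\diag(\min(2x_a,1))_{a>\ell}$. Then $\tr W-m=\sum_a\min(2x_a,1)-j$, so \eqref{eq:cap} gives
\begin{equation}\label{eq:trace}
m+n-2\le\tr W\le6n .
\end{equation}
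Let the $m$ columns of $Q$ be an orthonormal basis of $\ker G_1$, chosen as a function of $G_1$. Define
\[
J_1=G_1^\dagger X^{-1/2},\qquad J_2=(W^{1/2}G_2Q)^\dagger,\qquad J_3=W^{1/2}G_2J_1 .
\]
If $\ell=0$, take $Q=I$ and omit $J_1$ and $J_3$. Since $G_1^\dagger G_1=I-QQ^\top$, the matrix
\[
J=\begin{pmatrix}J_1-QJ_2J_3&\ QJ_2\end{pmatrix}
\quad\text{is a left inverse of}\quad
T=\begin{pmatrix}X^{1/2}G_1\\ W^{1/2}G_2\end{pmatrix}.
\]
As $S\succeq\frac12T^\top T$, we get $R\preceq2(T^\top T)^{-1}\preceq2JJ^\top$.

\emph{Bounding the blocks.} We use the fact that a vector with entries in $[0,1]$ and integer sum $r$ is a convex combination of $0/1$ vectors with $r$ ones.

The diagonal of $\frac12X^{-1}$ lies in $[0,1]$ and has sum at most $9n/2$. It is therefore dominated by such a combination with $r=\min(\ell,\lceil9n/2\rceil)$. The norm and the trace of $J_1J_1^\top$ are convex increasing functions of $X^{-1}$. So their $L^p$ norms are at most twice those of the norm and the trace of an $r\times r$ principal block of $(G_1G_1^\top)^{-1}$. By the Schur complement formula, this block is distributed as $(GG^\top)^{-1}$ with $G$ of size $r\times(r+m)$. Now (G3) gives $\|J_1\|^2=O_*(1/n)$ and $\|J_1\|_F^2=O_*(1)$.

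The diagonal of $W$ dominates a convex combination of $0/1$ vectors with $\lfloor\tr W\rfloor$ ones. The quantity $\|J_2\|^2=1/\lambda_{\min}(Q^\top G_2^\top WG_2Q)$ is convex and decreasing in $W$, and $G_2Q$ is standard Gaussian. So its $L^p$ norm is at most that of $\|G^\dagger\|^2$ with $G$ of size $m\times\lfloor\tr W\rfloor$. By \eqref{eq:trace} and (G3), $\|J_2\|^2=O_*(1/n)$. As $J_2$ has rank $m$, also $\|J_2\|_F^2=O_*(1)$.

Applying (G2) conditionally on $G_1$ gives $\|J_3\|=O_*(1)$. Altogether $\|R\|=O_*(1/n)$ and $\tr R=O_*(1)$. By (G1), $Y=O_*(1)$.

\emph{The reciprocal.} Let $E\subseteq\R^{d+1}$ be the column span of the matrix with rows $g^\top,g_1^\top,\dots,g_d^\top$, indexed by $0,\dots,d$. It is a uniform subspace of dimension $j$. The Rayleigh quotient formula and the minimum-norm formula for $g^\top S^{-1}g$ give
\[
Y=\max_{0\ne z\in E}\frac{z_0^2}{\sum_{a\ge1}x_az_a^2}
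=\min_{z\in E^\perp,\ z_0\ne0}\frac{\sum_{a\ge1}z_a^2/x_a}{z_0^2}.
\]
Thus $1/Y$ has the law of $Y$ for the weights $1/x_a$ and the size $d+1-j$. That pair is balanced and has the same $n$. Hence $1/Y=O_*(1)$.
\end{proof}

\begin{lemma}[Uniform Expansion]\label{lem:expand}
There is an absolute $n_0$ such that, for all positive weights with $\sum_af_a=k$ and $n\ge n_0$, and for every $a$,
\begin{align}
p_a^{(k)}&=f_a+O(v_a/n),\label{eq:e1}\\
p_a^{(k+1)}-p_a^{(k)}&=v_a/n+O(v_a/n^2),\label{eq:e2}\\
\E\log Y^{(k+1)}-\E\log Y^{(k)}&=1/n+O(1/n^2).\label{eq:e3}
\end{align}
\end{lemma}

\begin{proof}
Write $\xi\approx\xi'$ if $\xi-\xi'=O_*(n^{-1/2})$ and $\E(\xi-\xi')=O(1/n)$. Any product of two $O_*(n^{-1/2})$ variables is $\approx0$. Write $\langle\cdot\rangle$ for the average over $a$ with weights $v_a/n$. All estimates below are uniform in $a$.

Let $j\in\{k,k+1\}$ and define
\[
R_a=(S-x_ag_ag_a^\top)^{-1},\qquad Y_a=g_a^\top R_ag_a,\qquad T_a=n\,g_a^\top R_a^2g_a .
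\]
The pair $(x,j)$ is balanced and remains so when one weight is deleted, which changes $n$ by at most $1/4$. So Lemma~\ref{lem:apriori} applies to $R_a$ and $Y_a$. In particular $\|R_a\|_F^2\le\|R_a\|\tr R_a=O_*(1/n)$.

The matrix $R_a-R$ has rank one and lies between $0$ and $R_a$. Therefore $\tr R_a-\tr R=O_*(1/n)$ and $\tr R_a^2-\tr R^2=O_*(1/n^2)$. With (G1), this gives
\begin{equation}\label{eq:loo}
Y_a\approx\tr R_a\approx\tr R,\qquad T_a\approx n\tr R_a^2\approx n\tr R^2 .
\end{equation}

\emph{First trace.} Let $\omega_a=(1+x_a)/(1+x_aY_a)$. It lies between $1$ and $1/Y_a$, so both $\omega_a$ and $1/\omega_a$ are $O_*(1)$. The Sherman--Morrison formula $Rg_a=R_ag_a/(1+x_aY_a)$ and direct computation give
\begin{equation}\label{eq:sm}
x_ag_a^\top Rg_a=\frac{x_aY_a}{1+x_aY_a}=f_a+v_a\omega_a(Y_a-1),\qquad
\omega_a-1=-f_a\omega_a(Y_a-1).
\end{equation}
The terms $x_ag_a^\top Rg_a$ sum to $j$, so
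\begin{equation}\label{eq:self}
\langle\omega_a(Y_a-1)\rangle=(j-k)/n .
\end{equation}
By \eqref{eq:loo}, $(\tr R-1)\langle\omega_a\rangle=O_*(n^{-1/2})$. Since $1/\langle\omega_a\rangle\le\langle1/\omega_a\rangle=O_*(1)$, each of $\tr R-1$, $Y_a-1$ and $\omega_a-1$ is $O_*(n^{-1/2})$. It follows that $\omega_a(Y_a-1)\approx Y_a-1\approx\tr R-1$. Using \eqref{eq:self} again, we conclude that
\[
\tr R\approx1,\qquad \omega_a(Y_a-1)\approx0,\qquad\omega_a\approx1 .
\]
Taking expectations in \eqref{eq:sm} proves \eqref{eq:e1}.

\emph{Second trace.} We have
\[
\tr R=\tr(RSR)=\sum_ax_a\|Rg_a\|^2=\langle\omega_a^2T_a\rangle .
\]
Since $T_a=O_*(1)$, this and \eqref{eq:loo} show that $n\tr R^2-1$ and $T_a-1$ are $O_*(n^{-1/2})$. Therefore
\[
\omega_a^2T_a=T_a+(\omega_a^2-1)+(\omega_a^2-1)(T_a-1)\approx T_a .
\]
Averaging gives $n\tr R^2\approx\tr R\approx1$.

\emph{Changing the size.} Now take $j=k+1$, and let $h\in\R^{k+1}$ be a further independent Gaussian vector. Projecting $g,g_1,\dots,g_d$ onto $h^\perp$ produces the system of size $k$. Let $(M,u)$ be either $(R,g)$ or $(R_a,g_a)$. By the block inversion formula, the corresponding quadratic forms at sizes $k+1$ and $k$ are
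\[
Y^+=u^\top Mu,\qquad Y^-=Y^+-Z,\qquad\text{where}\quad Z=\frac{\xi^2}{h^\top Mh},\quad\xi=u^\top Mh .
\]
Here $h^\top Mh$ has the law of $Y^+$, and $1/Y^\pm=O_*(1)$ by Lemma~\ref{lem:apriori}. By (G1), $\xi$ and $Y^+-1$ are $O_*(n^{-1/2})$, so $Z=O_*(1/n)$. Since $\tr M\approx1$ and $n\tr M^2\approx1$,
\begin{align*}
\E\xi^2&=\E\tr M^2=1/n+O(1/n^2),\\
\E\,\xi^2(Y^+-1)&=\E\bigl[\tr M^2\,(\tr M-1)+2\tr M^3\bigr]=O(1/n^2).
\end{align*}
The second line also holds with $h^\top Mh$ in place of $Y^+$. Since $Z=\xi^2-\xi^2(h^\top Mh-1)+O_*(1/n^2)$, we obtain
\begin{equation}\label{eq:Z}
\E Z=1/n+O(1/n^2),\qquad \E\,Z(Y^+-1)=O(1/n^2).
\end{equation}

For $(M,u)=(R,g)$, the quantity $\log(Y^+/Y^-)$ lies between $Z/Y^+$ and $Z/Y^-$. Both equal $Z-Z(Y^+-1)+O_*(1/n^2)$, so \eqref{eq:Z} gives \eqref{eq:e3}. For $(M,u)=(R_a,g_a)$, let $\omega_a^\pm$ be the values of $\omega_a$ at the two sizes. By \eqref{eq:sm}, both equal $1-f_a(Y^+-1)+O_*(1/n)$. Hence
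\[
\frac{x_aY^+}{1+x_aY^+}-\frac{x_aY^-}{1+x_aY^-}=v_aZ\omega_a^+\omega_a^-
=v_a\bigl(Z-2f_aZ(Y^+-1)+O_*(1/n^2)\bigr),
\]
and \eqref{eq:Z} gives \eqref{eq:e2}.
\end{proof}

The next lemma handles the end of training, where $n$ may be small.

\begin{lemma}[Bounds for All $n$]\label{lem:small}
For every invertible $N$, we have $|D_k-n|\le C$ and $1/\Gamma_k\le18(D_k+1)$.
\end{lemma}

\begin{proof}
\emph{First bound.} For $n\ge n_0$, \eqref{eq:e1} gives $p_a(1-p_a)=v_a(1+O(1/n))$. Summing gives $D_k=n+O(1)$.

For $n<n_0$, let $m=\lceil2n_0\rceil$, append $2m$ weights equal to $1$, and raise the size to $k+m$. The enlarged system satisfies the hypotheses of Lemma~\ref{lem:expand} with $n+m/2$ in place of $n$, so its divergence is $O(1)$. Realize the original $d\times k$ matrix as a corner of the enlarged one, and embed $\R^d$ in $\R^{d+2m}$. The two column spans share a subspace of dimension at least $k-2m$. Their projections therefore differ by at most $5m$ in trace norm, and the vectors $(p_a)$ differ by at most $5m$ in $\ell^1$ norm. Hence $D_k=O(1)$.

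\emph{Second bound.} Let $y_1,\dots,y_d$ be independent centered Gaussian vectors with covariance $cNN^\top$. Let $V_j$ be the span of the first $j$, and let $q_1,\dots,q_d$ be the Gram--Schmidt vectors. Write $\bar P=\E\Pi_{V_k}$. Let $\tilde q$ be the normalized component of $y_{k+1}$ orthogonal to $V_{k-1}$, and put $\sigma=q_k^\top\tilde q$. Then
\[
\dist(y_{k+1},V_k)^2=(1-\sigma^2)\dist(y_{k+1},V_{k-1})^2 ,
\]
so Lemma~\ref{lem:reduce} gives
\[
\E\sigma^2\le-\E\log(1-\sigma^2)=2\Lambda_k-\Lambda_{k-1}-\Lambda_{k+1}\le2\Gamma_k .
\]
Given $V_{k-1}$, the vectors $q_k$ and $\tilde q$ are independent and identically distributed. So $T=\E[q_kq_k^\top\mid V_{k-1}]$ satisfies $\E\|T\|_F^2=\E\sigma^2$. With $P'=I-\Pi_{V_{k-1}}$, we have $T=P'TP'$ and $\E\|P'\bar PP'\|_F^2\le\E\tr(P'\bar P)\le D_k+1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\E\,q_k^\top\bar Pq_k\le\sqrt{2\Gamma_k(D_k+1)} .
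\end{equation}

The complements $V_j^\perp$ form the image of a uniform flag under $N^{-\top}$. By Jacobi's complementary minor identity, the quantity \eqref{eq:volume} for $N^{-\top}$ at size $d-j$ is $L_j-\log\det(N^\top N)$. So at size $d-k$ the map $N^{-\top}$ has the same $\Gamma$ and the same divergence. Applied to this map, \eqref{eq:cs} reads
\[
\E\,q_{k+1}^\top(I-\bar P)q_{k+1}\le\sqrt{2\Gamma_k(D_k+1)} .
\]
Finally, the nonzero eigenvalues of $q_{k+1}q_{k+1}^\top-\tilde q\tilde q^\top$ are $\pm\sigma$. Hence $\E\,q_{k+1}^\top\bar Pq_{k+1}\le\E\,q_k^\top\bar Pq_k+\E|\sigma|$. Adding these bounds gives $1\le3\sqrt{2\Gamma_k(D_k+1)}$.
\end{proof}

\subsection{Main Result}

\begin{theorem}[Harmonic Law]\label{thm:main}
There is an absolute constant $C$ such that, for all $1\le k<d$ and every corpus,
\begin{equation}\label{eq:main}
\left|\,D_k-\Bigl(\frac1k+\frac1{d-k}+\kappa_k\Bigr)^{-1}\right|\le C .
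\end{equation}
If $D_k\ge C$, then for every constitution $w$,
\begin{equation}\label{eq:local}
D_k(w)=\bigl(1+O(1/D_k)\bigr)\,\frac{F_{k+1}(w)-F_k(w)}{\Gamma_k}.
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $n$ exceeds a sufficiently large absolute constant. By Lemma~\ref{lem:reduce}(iii), \eqref{eq:e3} and $n\le\min(k,d-k)$, we have $\Gamma_k=1/n+O(1/n^2)$. Thus $1/\Gamma_k=n+O(1)$, and Lemma~\ref{lem:small} gives \eqref{eq:main}. If instead $n$ is below that constant, Lemma~\ref{lem:small} shows that $D_k$ and $1/\Gamma_k$ are both $O(1)$. This again gives \eqref{eq:main}.

For $C$ large, $D_k\ge C$ puts us in the first case, with $n\ge D_k/2$. By \eqref{eq:e1} and \eqref{eq:e2}, both $p_a^{(k)}(1-p_a^{(k)})$ and $(p_a^{(k+1)}-p_a^{(k)})/\Gamma_k$ equal $v_a(1+O(1/n))$, uniformly in $a$. Lemma~\ref{lem:reduce}(i) now gives \eqref{eq:local}.
\end{proof}

\begin{remark}[Reading the law]
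Before training, $1/D_k=1/k+1/(d-k)$ exactly. While divergence is large, training raises this reciprocal by approximately $\kappa_k$, which is a sum of one term per step. A corpus that supplies curvature at a steady rate therefore makes divergence decay like $1/t$.
\end{remark}

\begin{remark}[Comparison with earlier estimates]\label{rem:compare}
\citet{dllm} prove $1-p_a=(1-f_a)(1+O(r^{-1/2}))$ when the stable rank $r=\sum_ax_a/\max_ax_a$ exceeds $k$ by a fixed factor. Their result also covers sub-Gaussian matrices. Their hypothesis gives $f_a\le k/r$ and hence $n\ge k(1-k/r)$, so it applies only while divergence is of order $k$. In that range, \eqref{eq:e1} improves the relative error to $O(1/r)$ for Gaussian matrices. It then remains valid until divergence has fallen to a constant.
\end{remark}

\section{Regimes of Homogenization}

\subsection{Arbitrary Corpora}

A corpus has a limited amount of curvature to distribute among model sizes. This limits how many sizes it can homogenize.

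\begin{proposition}[Quadratic Barrier]\label{prop:barrier}
Every corpus satisfies $\sum_{k=1}^{d-1}k\kappa_k\le H$. Consequently, if $d\ge3m$ and $0<\varepsilon<1$, then for all but a fraction $\varepsilon$ of the sizes $k\in\{m+1,\dots,2m\}$,
\[
D_k\ge\frac{m^2}{2m+H/\varepsilon}-C .
\]
Conversely, for $d=3m$ and any $H>0$, some corpus of total strength $H$ has $D_k\le9m^2/(2H)+C$ for all $k$.
\end{proposition}

\begin{proof}
Summation by parts gives $\sum_kk\kappa_k=L_d-d(L_d-L_{d-1})$. This is at most $H$ because $L_{d-1}\le L_d=H$. The $\kappa_k$ are nonnegative, so their mean over the given range is at most $H/m^2$. By Markov's inequality, all but a fraction $\varepsilon$ of these sizes have $\Gamma_k\le2/m+H/(\varepsilon m^2)$. Now apply Theorem~\ref{thm:main}.

For the converse, train on each basis vector $e_a$ with strength $\gamma(d-a)$, where $\gamma=2H/(d(d-1))$. The numbers $\log x_a$ then form a grid of spacing $\gamma$. The function $e^s/(1+e^s)^2$ is unimodal, with integral $1$ and maximum $1/4$. So $n\le1/\gamma+1/4$ for every $k$, and Lemma~\ref{lem:small} applies.
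\end{proof}

\begin{remark}[Tailored corpora]
Exceptional sizes do occur. Train on $e_1,\dots,e_k$, each with strength $2\log d$. The sums $\sum_{a\le k}(1-f_a)$ and $\sum_{a>k}f_a$ are equal, and their product is at most $k(d-k)/d^2$. Hence $n\le1$ and $D_k=O(1)$. So total strength $2k\log d$ homogenizes one chosen size, while homogenizing most sizes near $k$ requires total strength of order $k^2$.
\end{remark}

\subsection{Unstructured Corpora}

\begin{proposition}[Isotropic Decay]\label{prop:iso}
Let $w_1,\dots,w_t$ be independent uniform unit vectors, all used with strength $\beta>0$. Put $\rho=e^\beta-1$ and
\[
\nu=\Bigl(\frac1k+\frac1{d-k}+\frac{t\rho^2}{(d+\rho k)^2}\Bigr)^{-1}.
\]
Along any sequence of parameters $(d,k,t,\beta)$ with $\nu\to\infty$, we have $D_k/\nu\to1$ in probability over the corpus.
\end{proposition}

\begin{proof}
Let $m=\lfloor\sqrt\nu\rfloor$ and $\gamma=\rho/(d+\rho k)$. Note that $\nu\le\min(k,d-k)$ and $\gamma\le1/k$. Consider the weighted average
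\begin{equation}\label{eq:avg}
\bar\Gamma=\sum_{|i|<m}\frac{m-|i|}{m^2}\,\Gamma_{k+i}
=(1+o(1))\Bigl(\frac1k+\frac1{d-k}\Bigr)+\frac{2L_k-L_{k-m}-L_{k+m}}{m^2}.
\end{equation}
Initialize three nested models of sizes $k-m$, $k$ and $k+m$. They stay nested during training. By rotation invariance, for each fixed initialization the $t$ steps contribute independent copies of one random variable $\zeta$ to the last numerator.

To describe $\zeta$, let $z\in\R^d$ be standard Gaussian and put
\[
W=\|z\|^2+\rho\sum_{i\le k-m}z_i^2,\qquad
\alpha_1=\frac\rho W\sum_{k-m<i\le k}z_i^2,\qquad
\alpha_2=\frac\rho W\sum_{k<i\le k+m}z_i^2 .
\]
Then
\[
\zeta=2\log(1+\alpha_1)-\log(1+\alpha_1+\alpha_2)
=\log\frac{1+\alpha_1}{1+\alpha_2}+\log\Bigl(1+\frac{\alpha_1\alpha_2}{1+\alpha_1+\alpha_2}\Bigr).
\]
The first term on the right has mean zero by symmetry, and absolute value at most $|\alpha_1-\alpha_2|$. Chi-square moment bounds give $(d+\rho k)/W\to1$ and $\alpha_i/(m\gamma)\to1$ in every $L^p$, and $\E(\alpha_1-\alpha_2)^2=O(m\gamma^2)$. Since $m\gamma\to0$,
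\[
\E\zeta=(1+o(1))m^2\gamma^2,\qquad \E\zeta^2=O(m\gamma^2+m^4\gamma^4)=O(m\gamma^2).
\]
Averaging over the initialization cannot increase the variance. So the last term of \eqref{eq:avg} has mean $(1+o(1))t\gamma^2$ and variance $O(t\gamma^2/m^3)=O(\nu^{-5/2})$. Hence $\nu\bar\Gamma\to1$ in probability.

By Theorem~\ref{thm:main} and Lemma~\ref{lem:reduce}(i), each $1/\Gamma_{k+i}$ in \eqref{eq:avg} is within $m+C$ of $D_k$. The same is then true of $1/\bar\Gamma$, and $m+C=o(\nu)$.
\end{proof}

\section{Connection to the Value of Debate}

In the account of \citet{young}, debate attains the score of $V_A+V_B$. Its gain over model $A$ is governed by the private information value $\eta$, where
\[
\eta^2=K^*_{V_A+V_B}(w)^2-K^*_{V_A}(w)^2 .
\]
Small angles do not make this quantity small.

\begin{proposition}[Persistence of the Ideal Value]\label{prop:ideal}
If $2k\le d$, then $\E\eta^2=F_{2k}(w)-F_k(w)$. Its average over a uniformly random $w$ is $k/d$, for every corpus.
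\end{proposition}

\begin{proof}
The sum of the initial subspaces is a uniform subspace of dimension $2k$, and $N$ maps it to the sum of the trained subspaces. So $V_A+V_B$ is a trained model of size $2k$. The average of $F_j(w)$ over the sphere is $j/d$.
\end{proof}

To use a private direction at angle $\theta$, the judge must combine two nearly cancelling contributions of length about $1/\theta$. It is therefore natural to limit their length.

\begin{definition}[Bounded Debate]
For a budget $r\ge1$, let
\[
\eta_r^2=\|w-\Pi_{V_A}w\|^2-\min\bigl\{\|w-a-b\|^2:\ a\in V_A,\ b\in V_B,\ \|a\|,\|b\|\le r\bigr\}.
\]
\end{definition}

As $r\to\infty$, this increases to $\eta^2$.

\begin{proposition}[Accessible Value]\label{prop:bounded}
For every corpus and constitution,
\[
\tfrac12D_k(w)\le\E\eta_r^2\le2r\sqrt{2D_k(w)} .
\]
If $m$ independently initialized models are trained on the corpus and $\bar y$ is the mean of their outputs $\Pi_{V_i}w$, then
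\begin{equation}\label{eq:panel}
1-\E\|w-\bar y\|^2=F_k(w)+(1-1/m)D_k(w).
\end{equation}
\end{proposition}

\begin{proof}
The total variance of $\Pi_Vw$ is $D_k(w)$. Hence $\E\|w-\bar y\|^2=\|w-\E\Pi_Vw\|^2+D_k(w)/m$. For $m=1$ the left side is $1-F_k(w)$, which proves \eqref{eq:panel}. The case $m=2$ gives the lower bound on $\E\eta_r^2$.

For the upper bound, let $z=w-\Pi_{V_A}w$. Projecting onto $V_A^\perp$ gives $\|w-a-b\|^2\ge\|z\|^2-2z^\top b$. Since $b\in V_B$, we have $z^\top b=(\Pi_{V_B}w-\Pi_{V_A}w)^\top b$. So $\eta_r^2\le2r\|\Pi_{V_A}w-\Pi_{V_B}w\|$, and Jensen's inequality completes the proof.
\end{proof}

For a fixed budget, the expected value of debate thus tends to zero exactly when $D_k(w)$ does. By Theorem~\ref{thm:main}, when divergence is large the gain in \eqref{eq:panel} is approximately
\[
(1-1/m)\,D_k\,\bigl(F_{k+1}(w)-F_k(w)\bigr).
\]
On every constitution, averaging two same-corpus models gains about $D_k/2$ times the marginal value of one more dimension. Averaging arbitrarily many gains about $D_k$ times that value.

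\section{Discussion}

The same-corpus equivalence of \citet{young} assumes $V_A=V_B$. For independently initialized models, the harmonic law measures how far training is from that idealization. Our results also qualify the suggestion that shrinking angles remove the value of debate. This is true of bounded debate and can fail for unrestricted pooling. \citet{goel} find that errors become more correlated as models improve. In our setting, the growth of agreement on a common corpus is set by the concavity of the scaling curve.

The training step is familiar from streaming principal component analysis. Its limit $\beta\to\infty$ is the greedy GROUSE step, which \citet{zhang} analyze with a determinant potential. \citet{jain} treat Oja's rule as a matrix product applied to a random start, and \citet{pham} study it on exterior powers. These works measure the distance of one run from a target subspace. We compare two runs, and no target subspace need exist.

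The approximation of $p_a$ by $f_a$, and the leave-one-out identities behind it, are classical when all dimensions grow proportionally \citep{silverstein}. Non-asymptotic versions for sketching and ridge regression are due to \citet{dllm}, \citet{dr} and \citet{cheng}. We know of none whose error depends on $n$ alone. Our splitting of the rows into a head and a tail follows the approach of \citet{hmt}.

For stationary corpora, the long-time growth rates of $L_j/2$ are sums of Lyapunov exponents. These are known for isotropic products \citep{newman,forrester}. \citet{kargin} relates their free-probability analogues to the $S$-transform, and \eqref{eq:main} can be viewed as a differentiated, finite-dimensional relative of that connection. A quadratic time scale also appears in the purification of free fermions under random measurements \citep{fhh}. The new content here is the identification of two-model divergence with the curvature of a one-model scaling curve, with an error that is uniform over all corpora and times.

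\section*{Limitations}

We keep the linear scoring and the common representation space of \citet{young}, and we add a specific training rule. Theorem~\ref{thm:main} extends to any training that acts by an invertible linear map, with $L_j$ given by \eqref{eq:volume}. We make no claim about nonlinear networks.

The initializations are independent and uniform, and both models see the same examples in the same order. The corpus must not depend on the initializations. This excludes fine-tuned variants of one base model, and training on the models' own debate transcripts.

We have not computed the constant $C$, and the proof would give a large value. The law does not describe the final approach of the angles to zero once $D_k=O(1)$. The two bounds on $\E\eta_r^2$ determine when it vanishes, but not its exact rate. They concern what a judge could attain, and leave aside the debaters' incentives.

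\end{document}
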